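# Additive Tensor Autoregression without Stability: An Exact Order Condition for Uniform Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive tensor autoregression assigns one transition matrix to each mode of a $d_1\times\cdots\times d_K$ array, where $K\ge2$ and all $d_k\ge2$. We show that these matrices can be estimated uniformly over all transition matrices and all initial states if and only if
$$\prod_{l\ne k}d_l\ \ge\ d_k+\sum_{l\ne k}(d_l^2-1)\qquad\text{for every }k.$$
When this holds, a weighted average of one-period regressions is uniformly $\sqrt T$-consistent, including at unit and explosive roots. The errors may be any martingale differences with bounded conditional covariance and density. When it fails, as it does for all matrices and third-order tensors, no estimator has uniformly bounded error at any sample size, even under standard Gaussian errors. This negative result uses unbounded matrices and initial states. When the condition holds with a diverging margin, we find the minimax risk under isotropic Gaussian errors, with its leading constant, for every $T\ge2$. For cubic third-order tensors with well-conditioned Gaussian errors, sufficiently parsimonious low-rank plus sparse structure restores a uniform error bound.

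## 1. Introduction

Autoregressions for array-valued data reduce dimension by letting a small matrix act on each mode. The matrices may be combined multiplicatively [1, 2] or additively [3]. Ghosh, Chakraborty and Roy [4] develop the additive form for tensors, with low-rank plus sparse matrices. Their aim is to read off the temporal effect of each mode separately. This raises a basic question: when can those effects be recovered without prior knowledge of the dynamics? Existing theory leaves it open in three respects.

(a) The bounds in [4], like those in [5], require a stationary process with bounded spectral density. Yet the roots of the additive model are sums of mode-wise eigenvalues, so the process can be explosive even when each mode is stable.

(b) Finite-sample results beyond stationarity mostly concern pooled least squares and restrict the roots. Marginally stable systems are treated in [6], and linearly restricted systems that are at most slightly explosive in [7]. The explosive case in [8] needs a regularity condition, since repeated explosive roots can make least squares inconsistent [9].

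(c) The bounds in [4] need a long series, although one transition already contains many equations for each matrix. A replication effect of this kind is noted for matrix autoregressions in [10].

In this paper we show that the possibility of uniform estimation is decided by the shape of the array. Each slice must have at least as many entries as there are parameters in its own equation. If so, three consecutive observations give a uniformly bounded error in probability, and longer series give the rate $T^{-1/2}$. If not, no sample size gives a uniform bound. In particular, three modes never suffice, whereas four modes of equal size $d\ge3$ do. We also find the minimax risk with its leading constant, and show that the structure proposed in [4] removes the obstruction at third order.

Our estimator follows the period-by-period averaging of Fama and MacBeth [11]; a similar device is used for batched experiments in [12]. The main work is to show that a one-period design stays well conditioned however large the past has become. For unstructured Gaussian perturbations, such statements belong to smoothed analysis [13]. Here the perturbation is structured, and the statement depends on the shape.

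Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Additive Tensor Autoregressive Model

Let $K\ge2$ and $d_1,\dots,d_K\ge2$. We observe $\mathcal Y_0,\dots,\mathcal Y_T\in\mathbb R^{d_1\times\cdots\times d_K}$, where $\mathcal Y_0$ is nonrandom and
$$\mathcal Y_t=\sum_{k=1}^K\mathcal Y_{t-1}\times_kB_k+\mathcal E_t,\qquad B_k\in\mathbb R^{d_k\times d_k}.$$
Put $D=\prod_kd_k$ and $n_k=D/d_k$. Let $B^{(k)}$ be the operator on $\mathbb R^D$ that multiplies mode $k$ by $B$. In vector form,
$$y_t=Ay_{t-1}+\varepsilon_t,\qquad A\in\mathcal V:=\Big\{\sum_kB_k^{(k)}\Big\},\qquad m:=\dim\mathcal V=\sum_kd_k^2-K+1. \tag{1}$$

Multiples of the identity can be moved between modes without changing $A$ or any off-diagonal entry of a $B_k$. When reporting mode-wise errors, we normalize both truth and estimate by $\operatorname{tr}B_k=0$ for $k\ge2$. The summands in (1) are then orthogonal. Writing $\|\cdot\|_{sp}$ for the spectral norm, we get
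$$\|A\|_F^2=\sum_kn_k\|B_k\|_F^2,\qquad \|A\|_{sp}^2\le\Big(\sum_kn_k^{-1}\Big)\|A\|_F^2. \tag{2}$$

A slice of mode $k$ has $n_k$ entries. Its equation involves one row of $B_k$ and all the other matrices, and so has
$$p_k=d_k+\sum_{l\ne k}(d_l^2-1)=d_k+m-d_k^2$$
free parameters. We say that the **order condition** holds if
$$n_k\ge p_k\qquad\text{for every }k. \tag{3}$$

### 2.1 Estimation of the parameters

For $y\in\mathbb R^D$, let $X(y):\mathcal V\to\mathbb R^D$ be the map $\Delta\mapsto\Delta y$, where $\mathcal V$ has the Frobenius inner product. Define
$$Q(y)=X(y)^\top X(y),\qquad \gamma(y)=\min\{\|\Delta y\|:\Delta\in\mathcal V,\ \|\Delta\|_F=1\}.$$

**Algorithm 1 (averaged one-period regressions).**

1. For $t=1,\dots,T-1$, compute $\hat A_t=\arg\min_{A'\in\mathcal V}\|y_{t+1}-A'y_t\|^2$.
2. Set $w_t=\min\{1,\gamma(y_t)^2\}$.
3. Return $\hat A=\sum_tw_t\hat A_t\big/\sum_tw_t$ and $\bar A=(T-1)^{-1}\sum_t\hat A_t$.

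No step requires knowledge of the roots or of the error law. Whenever $\gamma(y_t)>0$,
$$\hat A_t-A=Q(y_t)^{-1}X(y_t)^\top\varepsilon_{t+1}. \tag{4}$$

## 3. Theoretical Results

By (4), the task is to control $Q(y_t)^{-1}$. We write $y_t=\mu+\varepsilon_t$ with $\mu=Ay_{t-1}$, and seek bounds that hold for every $\mu$. Lemma 3.1 gives a qualitative bound under exactly (3), which leads to Theorem 3.1. Lemma 3.2 gives an explicit bound under a margin, which leads to Theorem 3.2. Theorem 3.3 treats structured matrices.

**Additional notation.** When working with mode $k$, we identify $\mathbb R^D$ with $\mathbb R^{d_k}\otimes\mathbb R^{n_k}$ and write $y_{(k)}$ for the $d_k\times n_k$ matricization. The analogue of $\mathcal V$ for the other $K-1$ modes is $\mathcal V_{-k}$. Standard basis vectors are written $e_j$. The errors are adapted to a filtration $(\mathcal F_t)$.

**Assumptions on the errors.** The following conditions allow dependence across cells, conditional heteroskedasticity and heavy tails.

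**Assumption 3.1.** $E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $E(\varepsilon_t\varepsilon_t^\top\mid\mathcal F_{t-1})\preceq\sigma^2I$.

**Assumption 3.2.** Given $\mathcal F_{t-1}$, the vector $\varepsilon_t$ has a density bounded by a constant $b$.

**Lemma 3.1.** *If (3) holds, then for every $r<\infty$,*
$$\lim_{\eta\downarrow0}\ \sup_{\mu\in\mathbb R^D}\operatorname{Leb}\{g:\|g\|\le r,\ \gamma(\mu+g)\le\eta\}=0.$$

**Theorem 3.1.**

*(a) Suppose that (3) and Assumptions 3.1 and 3.2 hold. For each $\alpha>0$ there is a constant $C$, depending only on $\alpha,\sigma,b$ and the shape, such that for all $T\ge2$,*
$$\sup_{A\in\mathcal V,\ y_0\in\mathbb R^D}P\big(\|\hat A-A\|_F>C/\sqrt T\big)\le\alpha.$$

*(b) Suppose that (3) fails and the errors are i.i.d. $N(0,I)$. There is a mode $k$ such that for every $T$, every $r<\infty$ and every estimator $\tilde\theta=\tilde\theta(y_0,\dots,y_T)$,*
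$$\inf_{A\in\mathcal V,\ y_0\in\mathbb R^D}P\big(|\tilde\theta-(B_k)_{12}|\le r\big)=0.$$

Thus no shape has an intermediate uniform rate. Part (b) is not a failure of identifiability, since distinct $A$ give distinct laws when $T\ge2$. It arises when one slice is much larger than the others. Minute changes in the other coefficients can then imitate the effect of a second slice on it. A common explosive root lets the same imitation work in every period.

The one-period estimates also give exact inference, by the sign argument used in [14].

**Corollary 3.1.** *In the setting of Theorem 3.1(a), suppose that $\varepsilon_t$ and $-\varepsilon_t$ have the same conditional law. Let $\ell$ be a nonzero linear functional on $\mathcal V$, let $n=T-1$, and let $1\le j\le n/2$. For every $A$ and $y_0$, the interval from the $j$th smallest to the $j$th largest value of $\ell(\hat A_t)$ covers $\ell(A)$ with probability exactly*
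$$1-2P\{\mathrm{Bin}(n,1/2)<j\}.$$
*If the errors are conditionally Gaussian and $j\ge n/2-z\sqrt n$ for a fixed $z$, its length is $O_P(T^{-1/2})$ as $T\to\infty$, uniformly in $A$ and $y_0$.*

Pooled least squares does not share the guarantee of Theorem 3.1(a), even at a fixed parameter.

**Proposition 3.1.** *Take any shape with $K\ge3$, with $y_0=0$ and i.i.d. $N(0,I)$ errors. Let $B_1=0$ and $B_k=\frac{2}{2K-3}e_1e_1^\top$ for $k\ge2$. The minimizer of $\sum_{t<T}\|y_{t+1}-A'y_t\|^2$ over $A'\in\mathcal V$ is inconsistent as $T\to\infty$.*

Each $B_k$ in this example is stable, sparse and of rank at most one.

### 3.1 Minimax risk under high-dimensional scaling

The constant in Theorem 3.1(a) comes from compactness. For an explicit bound we measure the margin in (3) by
$$\rho=\sum_kp_k/n_k,$$
and replace Assumption 3.2 by a smoothness condition.

**Assumption 3.3.** Given $\mathcal F_{t-1}$, the vector $\varepsilon_t$ has a weakly differentiable density $f$ with Fisher information $\int\nabla f\,\nabla f^\top/f\preceq JI$.

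**Lemma 3.2.** *If $\rho<1/2$ and $\varepsilon$ has a density as in Assumption 3.3, then*
$$\sup_{\mu\in\mathbb R^D}E\operatorname{tr}Q(\mu+\varepsilon)^{-1}\le\frac{Jm}{(1-2\rho)^2}.$$

**Theorem 3.2.** *Let $\rho<1/2$ and $T\ge2$.*

*(a) Under Assumptions 3.1 and 3.3, for every $A\in\mathcal V$ and every $y_0$, the estimator $\bar A$ is unbiased and*
$$E\|\bar A-A\|_F^2\le\frac{\sigma^2J}{(1-2\rho)^2}\,\frac m{T-1}.$$

*(b) For i.i.d. $N(0,\sigma^2I)$ errors and an absolute constant $C$,*
$$\frac1{1+C\sqrt\rho}\,\frac m{T-1}\le\inf_{\tilde A}\sup_{A,y_0}E\|\tilde A-A\|_F^2\le\frac1{(1-2\rho)^2}\,\frac m{T-1}.$$
*The lower bound remains true if the supremum is restricted to $y_0=0$ and $\|A\|_{sp}\le\rho^{1/4}$.*

As $\rho\to0$, the minimax risk is $(1+o(1))\,m/(T-1)$, uniformly in $T\ge2$. It is the same, to first order, over all dynamics as over nearly white noise. For $N(0,\Sigma)$ errors, $\sigma^2J$ can be taken to be the condition number of $\Sigma$.

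For four modes of size $d$, we have $\rho\sim12/d$. By (2), part (a) then gives
$$\sum_kE\|\bar B_k-B_k\|_F^2\le\frac{(4+o(1))\,\sigma^2J}{d\,(T-1)}.$$
So when $\sigma^2J$ is bounded, three observations estimate four unrestricted matrices consistently as $d\to\infty$.

### 3.2 Error bound under low-rank plus sparse structure

Let $\mathcal C$ be the set of operators $\sum_k(L_k+S_k)^{(k)}$ in which $L_k$ has rank at most $R_k$ and $S_k$ has at most $s_k$ nonzero entries. The magnitudes of $L_k$ and $S_k$ are unrestricted. Put $M=\sum_k(R_kd_k+s_k\log d_k)$.

**Theorem 3.3.** *Let $K\ge3$, $d_1=\dots=d_K=d$ and $T\ge2$. Let the errors be i.i.d. $N(0,\Sigma)$ with $\kappa^{-1}\sigma^2I\preceq\Sigma\preceq\sigma^2I$, and suppose that $\sigma,\kappa,R_k,s_k$ are known. There are $c,C>0$, depending only on $K$ and $\kappa$, with the following property. If $1\le M\le cd^{K-1}$, some estimator satisfies*
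$$\sum_k\|\tilde B_k-B_k\|_F^2\le\frac{CM}{d^{K-1}}$$
*with probability at least $1-Ce^{-M}$, for every $A\in\mathcal C$ and every $y_0$. The bound improves to $CM/(Td^{K-1})$ if all $R_k=0$, or if $K\ge4$ and $d\ge C$.*

The hypothesis on $M$ again compares a parameter count with the size of a slice. At third order, the structure of [4] therefore turns an unbounded worst-case error into one of order at most $M/d^2$. The theorem concerns the sums $L_k+S_k$, and its estimators are not claimed to be computationally efficient.

## 4. Examples

For equal sizes, (3) reads $d^{K-1}-d\ge(K-1)(d^2-1)$. It holds exactly when $K\ge5$, or when $K=4$ and $d\ge3$. For $K\le3$ it fails for all sizes.

The taxi data in [4] have shape $6\times6\times5$. The table shows the effect of adding a fourth mode, and reports the mode with the largest ratio $p_k/n_k$.

| Shape | $n_k$ | $p_k$ | Uniform estimation over $\mathcal V$ |
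|---|---|---|---|
| $2\times2\times2\times2$ | 8 | 11 | impossible |
| $3\times3\times3\times3$ | 27 | 27 | possible |
| $6\times6\times5$ | 30 | 65 | impossible |
| $6\times6\times5\times2$ (weekday or weekend) | 60 | 68 | impossible |
| $6\times6\times5\times7$ (day of the week) | 180 | 101 | possible |

## 5. Discussion

Under the order condition, the mode-wise effects can be estimated without deciding whether the series is stationary, integrated or explosive. When the condition fails, any uniform guarantee must restrict the matrices or the initial state.

Theorem 3.2(a) also applies to other linear restrictions, such as network autoregressions. Its proof uses the tensor structure only through inequality (8) below. For any $m$-dimensional space of matrices, that inequality holds with $\rho=m\max_{\Delta\ne0}\|\Delta\|_{sp}^2/\|\Delta\|_F^2$.

Two questions remain open. First, Theorem 3.1(b) uses large initial states, and the classification may differ when $y_0=0$. Second, for third-order tensors with a low-rank component, we do not know whether Theorem 3.3 holds with the additional factor $1/T$.

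## References

[1] R. Chen, H. Xiao and D. Yang. Autoregressive models for matrix-valued time series. *J. Econometrics*, 2021.

[2] Z. Li and H. Xiao. Multi-linear tensor autoregressive models. arXiv:2110.00928.

[3] H.-F. Zhang. Additive autoregressive models for matrix valued time series. *J. Time Ser. Anal.*, 2024.

[4] D. Ghosh, N. Chakraborty and S. Roy. Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366.

[5] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

[6] M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. *COLT*, 2018.

[7] Y. Zheng and G. Cheng. Finite-time analysis of vector autoregressive models under linear restrictions. *Biometrika*, 2021.

[8] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

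[9] P. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.

[10] High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

[11] E. Fama and J. MacBeth. Risk, return, and equilibrium: empirical tests. *J. Political Economy*, 1973.

[12] K. Zhang, L. Janson and S. Murphy. Inference for batched bandits. *NeurIPS*, 2020.

[13] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

[14] B. Campbell and J.-M. Dufour. Exact nonparametric orthogonality and random walk tests. *Rev. Econ. Statist.*, 1995.

[15] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[16] J. Bryan, Z. Reichstein and M. Van Raamsdonk. Existence of locally maximally entangled quantum states via geometric invariant theory. *Ann. Henri Poincaré*, 2018.

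[17] V. Popov and E. Vinberg. Invariant theory. In *Algebraic Geometry IV*, Springer, 1994.

[18] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[19] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## Appendix A. Proof of the theoretical results

### A.1 Proof of Lemma 3.1

Suppose not. Then there are $\mu_j$ and $\eta_j\to0$ for which the measures in the lemma stay above a positive constant. Grassmannians are compact, so along a subsequence the following subspaces converge:
$$\{(\Delta,\Delta\mu_j):\Delta\in\mathcal V\}\to\Gamma,\qquad \{(v,(\mu_j)_{(k)}^\top v):v\in\mathbb R^{d_k}\}\to\Gamma_k.$$
Here $\dim\Gamma=m$ and $\dim\Gamma_k=d_k$. Since $(uv^\top)^{(k)}\mu=u\otimes\mu_{(k)}^\top v$, passing to the limit gives
$$\big((uv^\top)^{(k)},\,u\otimes z\big)\in\Gamma\qquad\text{for all }u\in\mathbb R^{d_k},\ (v,z)\in\Gamma_k. \tag{5}$$
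For $g\in\mathbb R^D$, define linear maps on $\Gamma$ and $\Gamma_k$ by
$$\Phi_g(\Delta,y)=y+\Delta g,\qquad \phi_{k,g}(v,z)=z+g_{(k)}^\top v.$$

*Step 1: $\phi_{k,g}$ is injective for almost every $g$.* By (3), $n_k\ge d_k$. Hence the map $(0,z)\mapsto z$ on $\Gamma_k\cap(\{0\}\times\mathbb R^{n_k})$ extends to an injective linear map $\Gamma_k\to\mathbb R^{n_k}$. The difference between this extension and $(v,z)\mapsto z$ depends only on $v$, so the extension equals $\phi_{k,g}$ for some $g$. Some maximal minor is therefore a nonzero polynomial in $g$, which proves the claim.

*Step 2: $\Phi_g$ is injective for almost every $g$.* Let $q=\max_g\operatorname{rank}\Phi_g$. For almost every $g$, this rank is attained and all the $\phi_{k,g}$ are injective. Fix such a $g$, and put $\mathcal T=\operatorname{im}\Phi_g$ and $\Pi_k=\operatorname{im}\phi_{k,g}$. By (5),
$$\mathbb R^{d_k}\otimes\Pi_k\subseteq\mathcal T,\qquad\dim\Pi_k=d_k. \tag{6}$$

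Suppose $q<m$, and take a nonzero $(\Delta,y)\in\ker\Phi_g$. Necessarily $\Delta\ne0$. We claim that $\operatorname{im}\Delta\subseteq\mathcal T$, by the argument of Flanders [15]. Choose $\xi_1,\dots,\xi_q\in\Gamma$ whose images under $\Phi_g$ span $\mathcal T$. If $\Delta h\notin\mathcal T$ for some $h$, then for small $\tau\ne0$ the vectors
$$\Phi_{g+\tau h}\xi_1,\ \dots,\ \Phi_{g+\tau h}\xi_q,\qquad \tau^{-1}\Phi_{g+\tau h}(\Delta,y)=\Delta h$$
are independent. This contradicts the definition of $q$.

Next, there are a mode $k$ and vectors $u,v\in\mathbb R^{d_k}$ such that
$$(u^\top\otimes I)\,\Delta\,(v\otimes I)=I_{n_k}.$$
This is clear if $\Delta$ is a multiple of the identity. Otherwise $\Delta=\sum_l\Delta_l^{(l)}$ with some $\Delta_k$ not scalar. In that case take a nonzero $v$ that is not an eigenvector of $\Delta_k$, and take $u$ with $u^\top v=0$ and $u^\top\Delta_kv=1$.

It follows that $u^\top\otimes I$ maps $\mathcal T$ onto $\mathbb R^{n_k}$. By (6), its kernel in $\mathcal T$ contains $u^\perp\otimes\Pi_k$. Therefore
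$$q\ge n_k+d_k(d_k-1)\ge p_k+d_k^2-d_k=m,$$
a contradiction.

*Step 3.* If $\Phi_g$ is injective, then $\liminf_j\gamma(\mu_j+g)>0$. Otherwise, along a subsequence, there are unit elements $\Delta_j\to\Delta$ of $\mathcal V$ with $\Delta_j\mu_j\to-\Delta g$. Then $(\Delta,-\Delta g)$ is a nonzero element of $\ker\Phi_g$.

So the indicator of $\{\gamma(\mu_j+g)\le\eta_j\}$ tends to zero for almost every $g$. Dominated convergence on the ball contradicts the choice of $\mu_j$. ∎

### A.2 Proof of Theorem 3.1(a) and Corollary 3.1

We have $P(\|\varepsilon_t\|>r\mid\mathcal F_{t-1})\le D\sigma^2/r^2$. Together with Assumption 3.2 and Lemma 3.1, this gives
$$P\{\gamma(y_t)\le\eta\mid\mathcal F_{t-1}\}\le\beta(\eta),\qquad\beta(\eta)\to0\ \text{ as }\eta\downarrow0,$$
where $\beta$ depends only on $\sigma$, $b$ and the shape. In particular, (4) holds almost surely.

Let $n=T-1$ and $0<\eta\le1$. Call $t$ good if $\gamma(y_t)>\eta$. By Markov's inequality, at least $n/2$ periods are good with probability at least $1-2\beta(\eta)$. On that event $\sum_tw_t\ge\eta^2n/2$.

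The terms $w_t(\hat A_t-A)$ are martingale differences. Their conditional second moments are at most $\sigma^2w_t^2\operatorname{tr}Q(y_t)^{-1}\le\sigma^2m$. Chebyshev's inequality gives
$$P\big(\|\hat A-A\|_F>C/\sqrt n\big)\le2\beta(\eta)+\frac{4\sigma^2m}{C^2\eta^4}.$$
Choosing $\eta$ small and then $C$ large proves Theorem 3.1(a), since $n\ge T/2$.

For the corollary, scale $\ell$ to have norm one. By (4), $\ell(\hat A_t-A)=h_t^\top\varepsilon_{t+1}$, where $h_t$ is $\mathcal F_t$-measurable and $0<\|h_t\|\le1/\gamma(y_t)$. By symmetry and the existence of a density, the signs of these errors are independent fair signs. The interval misses $\ell(A)$ exactly when one of the two signs occurs fewer than $j$ times. This gives the coverage formula.

In the Gaussian case, let $N_+$ count the errors that exceed $u=C/\sqrt n$, and let $Z$ be standard normal. When at least half the periods are good, the sum of the conditional exceedance probabilities is at most
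$$\frac n2-\frac n2P(0<Z\le u\eta/\sigma).$$
The difference between $N_+$ and that sum has mean zero and variance at most $n/4$. The subtracted term is asymptotic to $C\eta\sqrt n/(2\sigma\sqrt{2\pi})$. Thus, for small $\eta$, large $C$ and all large $n$, we have $N_+<j$ with probability arbitrarily close to one, uniformly in $A$ and $y_0$. The upper endpoint is then at most $\ell(A)+u$. The lower endpoint is handled in the same way. ∎

### A.3 Proof of Theorem 3.1(b)

**Lemma A.1.** *If (3) fails, there are a mode $k$ and vectors $z_1,z_3,\dots,z_{d_k}\in\mathbb R^{n_k}$ such that*
$$\mathcal V_{-k}z_1+\operatorname{span}(z_3,\dots,z_{d_k})=\mathbb R^{n_k}.$$

*Proof.* It suffices to find $z_1$ for which $\mathcal V_{-k}z_1$ has codimension at most $d_k-2$. If $K=2$, any nonzero vector gives codimension zero. If $K=3$, so does any matrix of full rank.

Let $K\ge4$, and order the modes so that $d_1\ge\dots\ge d_K$. Condition (3) for mode $k$ reads $D\ge f(d_k)$, where $f(x)=x(x+m-x^2)$. For $x=d_2$ and $y=d_k$ with $k\ge3$,
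$$f(x)-f(y)=(x-y)(m+x+y-x^2-xy-y^2)\ge0,$$
because $m\ge d_1^2+x^2+y^2-2$. So the condition fails for some $k\in\{1,2\}$. Fix that $k$.

We use the dimension theorem of Bryan, Reichstein and Van Raamsdonk [16]. Let $G=\prod_{l\ne k}SL_{d_l}(\mathbb C)$ and
$$\delta=n_k-1-\sum_{l\ne k}(d_l^2-1).$$
Let $g_*$ be the largest greatest common divisor of two of the $d_l$, $l\ne k$. Their theorem states that the quotient $\mathbb P(\mathbb C^{n_k})/\!/G$:

- has dimension $\delta$ if $\delta>-2$;
- has dimension $\max(g_*-3,0)$ if $\delta=-2$;
- is a point or empty if $\delta<-2$.

The group $G$ is connected and has no nontrivial characters. Hence the codimension of a generic $G$-orbit in $\mathbb C^{n_k}$ equals the dimension of the ring of invariants [17]. This is zero if the quotient is empty, and is one more than the dimension of the quotient otherwise. In the latter case there is a nonconstant homogeneous invariant, so by Euler's identity a generic $z$ is not tangent to its own orbit.

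The complexification of $\mathcal V_{-k}$ is the sum of the Lie algebra of $G$ and the scalars. The generic codimension of $\mathcal V_{-k}z$ is therefore at most $\max(\delta,g_*-3,0)$. It is attained at a real $z$, because real points are Zariski dense. Finally, $\delta=n_k-p_k+d_k-1\le d_k-2$ and $g_*\le d_3\le d_k$. ∎

*Construction.* By Lemma A.1, there are linear maps $w\mapsto W(w)\in\mathcal V_{-k}$ and $w\mapsto c_j(w)\in\mathbb R$ such that
$$W(w)z_1+\sum_{j\ge3}c_j(w)z_j=w\qquad\text{for all }w\in\mathbb R^{n_k}.$$
For $a>1$ and $\tau>0$, set
$$y_0=\tau^2e_1\otimes z_1+\tau\sum_{j\ge3}e_j\otimes z_j,\qquad A=aI+\theta\,e_1e_2^\top\otimes I+H_\tau(w),$$
where
$$H_\tau(w)=\tau^{-2}I\otimes W(w)+\tau^{-1}\sum_{j\ge3}c_j(w)\,e_1e_j^\top\otimes I.$$
Then $A\in\mathcal V$ and $(B_k)_{12}=\theta$. As $\tau\to\infty$, we have $H_\tau(w)\to0$ and $H_\tau(w)y_0\to e_1\otimes w$.

With $a$ and $\tau$ fixed, the data are equivalent to $u_t=y_t-a^ty_0$. The second slice of $y_0$ vanishes, so
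$$u_0=0,\qquad u_{t+1}=Au_t+a^tH_\tau(w)y_0+\varepsilon_{t+1}.$$
As $\tau\to\infty$, the mean and covariance of $(u_1,\dots,u_T)$ converge to those of the nondegenerate Gaussian model
$$u_{t+1}=(aI+\theta\,e_1e_2^\top\otimes I)u_t+a^te_1\otimes w+\varepsilon_{t+1}. \tag{7}$$
The laws therefore converge in total variation.

Now draw $w\sim N(0,I)$ independently of the errors. Let $P_{\theta,\tau}$ be the resulting law of $(u_t)$, and let $P_\theta$ be the corresponding law under (7). By dominated convergence, $P_{\theta,\tau}\to P_\theta$ in total variation.

*Information in the limit model.* Write superscripts for the slices of mode $k$. In (7), slices $2,\dots,d_k$ do not depend on $\theta$, $w$ or $(\varepsilon_t^1)$. For $0\le t<T$, we can write $u_t^2=a^t\zeta+v_t$, where
$$\zeta=\sum_{j=1}^{T-1}a^{-j}\varepsilon_j^2,\qquad v_t=-\sum_{j=t+1}^{T-1}a^{t-j}\varepsilon_j^2.$$
Each of these vectors has mean squared norm at most $n_k/(a^2-1)$, and $v_{T-1}=0$. The first slice satisfies
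$$u_{t+1}^1-au_t^1=a^t(w+\theta\zeta)+(\varepsilon_{t+1}^1+\theta v_t).$$
Given the other slices, the bracketed vectors are independent Gaussians with identity covariance and means $\theta\zeta$ and $\theta v_t$. By the chain rule and data processing,
$$\mathrm{KL}(P_\theta,P_{\theta'})\le\frac{(\theta-\theta')^2\,Tn_k}{2(a^2-1)}.$$

*Conclusion.* We may assume $r>0$. Fix $N$ and put $\theta_i=3ri$ for $1\le i\le N$. By Pinsker's inequality, we can choose $a$, and then $\tau$, so that the laws $P_{\theta_i,\tau}$ are within $1/N$ of one another in total variation.

The events $E_i=\{|\tilde\theta-\theta_i|\le r\}$ are disjoint, so $\sum_iP_{\theta_i,\tau}(E_i)\le2$. Hence for some $i$ and some $w$, the probability of $E_i$ is at most $2/N$. Since $N$ is arbitrary, the result follows. ∎

### A.4 Proof of Proposition 3.1

The matrix $A$ is diagonal. It equals $a=(2K-2)/(2K-3)>1$ on the fiber $F=\mathbb R^{d_1}\otimes e_1\otimes\dots\otimes e_1$, and its other diagonal entries lie in $[0,1)$. Let $P_F$ be the projection onto $F$, and write
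$$y_t=a^tz+v_t,\qquad z=\sum_{j\ge1}a^{-j}P_F\varepsilon_j.$$
Then $P_Fv_t=-\sum_{j\ge1}a^{-j}P_F\varepsilon_{t+j}$, and the other coordinates of $v_t$ are stable autoregressions. By the law of large numbers, for some $0<\nu<\infty$,
$$T^{-1}\sum_tv_t\varepsilon_{t+1}^\top\to-a^{-1}P_F,\qquad T^{-1}\sum_t\|v_t\|^2\to\nu.$$

Regard $z$ as a vector in $\mathbb R^{d_1}$, choose a unit vector $u\perp z$, and put $\Delta=(uu^\top)^{(1)}$. Then $\Delta y_t=\Delta v_t$. Let $H$ be the least squares estimate minus $A$. The normal equation in the direction $\Delta$ is
$$\sum_t\langle\Delta v_t,\varepsilon_{t+1}\rangle=\sum_t\langle\Delta v_t,Hv_t\rangle+\sum_ta^t\langle\Delta v_t,Hz\rangle.$$
The left side is $-T/a+o_P(T)$.

Least squares is a projection, so $\sum_t\|Hy_t\|^2\le\sum_t\|\varepsilon_{t+1}\|^2=O_P(T)$. On the event $\{\|H\|_{sp}\le1\}$, it follows that
$$a^{T-1}\|Hz\|\le\|Hy_{T-1}\|+\|v_{T-1}\|=O_P(\sqrt T).$$
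Since $\sum_{t<T}a^{t-T}\|v_t\|=O_P(1)$, the last sum in the normal equation is $O_P(\sqrt T)$ on that event. The first sum on the right is at most $\|H\|_{sp}\sum_t\|v_t\|^2$ in absolute value. Hence $\|H\|_{sp}\ge\min\{1,1/(2a\nu)\}$ with probability tending to one. ∎

### A.5 Proof of Lemma 3.2

Fix $y$, and let $P$ be the orthogonal projection onto $\mathcal Vy$. We first show that
$$\|P\Delta\|_F^2\le\rho\|\Delta\|_F^2\qquad\text{for all }\Delta\in\mathcal V. \tag{8}$$

The vectors $B^{(k)}y$ form the space $\mathbb R^{d_k}\otimes\Pi$, where $\Pi$ is the row space of $y_{(k)}$ and $\dim\Pi\le d_k$. This space has codimension at most $m-d_k^2$ in $\mathcal Vy$. So $P=I\otimes P_\Pi+P'$, where $P'$ is a projection of rank at most $m-d_k^2$, orthogonal to the first term. Consequently
$$\|PB^{(k)}\|_F^2\le d_k\|B\|_F^2+(m-d_k^2)\|B\|_{sp}^2\le p_k\|B\|_F^2.$$
The triangle inequality, Cauchy–Schwarz and (2) now give (8).

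Fix $\lambda>0$. Write $X=X(y)$, $X_i=X(e_i)$ for $1\le i\le D$, and $G=(Q(y)+\lambda I)^{-1}$. As operators on $\mathcal V$,
$$\sum_iX_i^\top X_i=I,\qquad\sum_iX_i^\top PX_i\preceq\rho I,$$
where the second relation restates (8).

Define a vector field by $F_i(y)=\operatorname{tr}(GX^\top X_i)$. It is smooth and bounded, with bounded first derivatives. Put $C_i=G^{1/2}X^\top X_iG^{1/2}$. Differentiation gives
$$\operatorname{div}F=\operatorname{tr}G-\sum_i\big(\|C_i\|_F^2+\operatorname{tr}C_i^2\big)\ge\operatorname{tr}G-2\sum_i\|C_i\|_F^2.$$
Since $XGX^\top\preceq P$,
$$\sum_i\|C_i\|_F^2\le\sum_i\operatorname{tr}(GX_i^\top PX_i)\le\rho\operatorname{tr}G.$$
Thus $\operatorname{div}F\ge(1-2\rho)\operatorname{tr}G$ at every point.

Now take $y=\mu+\varepsilon$ and $\psi=-\nabla f(\varepsilon)/f(\varepsilon)$. Integration by parts and Cauchy–Schwarz yield
$$(1-2\rho)E\operatorname{tr}G\le E\langle F,\psi\rangle=E\operatorname{tr}\{GX^\top X(\psi)\}\le\big(E\|XG\|_F^2\big)^{1/2}\big(E\|X(\psi)\|_F^2\big)^{1/2}.$$
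Here $\|XG\|_F^2\le\operatorname{tr}G$. For an orthonormal basis $(\Delta_j)$ of $\mathcal V$, we also have $E\|X(\psi)\|_F^2=\sum_jE\|\Delta_j\psi\|^2\le Jm$.

Since $E\operatorname{tr}G\le m/\lambda$ is finite, it follows that $E\operatorname{tr}G\le Jm/(1-2\rho)^2$. Let $\lambda\downarrow0$ and apply monotone convergence. ∎

### A.6 Proof of Theorem 3.2

Apply Lemma 3.2 conditionally on $\mathcal F_{t-1}$. It shows that $Q(y_t)$ is almost surely invertible and, by (4), that
$$E\|\hat A_t-A\|_F^2\le\sigma^2E\operatorname{tr}Q(y_t)^{-1}\le\frac{\sigma^2Jm}{(1-2\rho)^2}.$$
These errors are square-integrable martingale differences, which proves (a). Taking $J=\sigma^{-2}$ gives the upper bound in (b).

For the lower bound, put $\omega=\sum_kd_k/\sqrt D$. Since $d_l^2-1\ge d_l$, we have $\omega^2\le\rho$.

A standard Gaussian element $\xi$ of $\mathcal V$ has the form $\sum_kn_k^{-1/2}Z_k^{(k)}+D^{-1/2}Z_0I$. Here $Z_0$ is standard normal and $Z_k$ is the traceless part of a standard Gaussian matrix. By Jensen's inequality and the usual Gaussian norm bound, $E\|Z_k\|_{sp}\le2\sqrt{d_k}$. Thus $E\|\xi\|_{sp}\le3\omega$.

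Let $\delta=\sqrt\omega$ and $h=\delta/(12\omega)$, and let $\varphi$ be the density of $h\xi$. Define a prior by
$$\pi\propto\chi^2\varphi,\qquad\chi(A)=\min\{1,(2-2\|A\|_{sp}/\delta)_+\}.$$
It is supported on $\{\|A\|_{sp}\le\delta\}$, and $\delta\le\rho^{1/4}$. Markov's inequality gives $\int\chi^2\varphi\ge1/2$. By (2), $\chi$ is $(2\omega/\delta)$-Lipschitz in the Frobenius norm. Therefore
$$\mathcal I(\pi):=\int\frac{\|\nabla\pi\|^2}{\pi}\le2\Big(\frac{32\omega^2}{\delta^2}+\frac{2m}{h^2}\Big)\le640\,m\omega.$$

For $y_0=0$ and $A$ in the support of $\pi$, we have $Ey_ty_t^\top\preceq\sigma^2I/(1-\omega)$. The Fisher information in a unit direction $\Delta$ is thus
$$\sigma^{-2}\sum_{t=1}^{T-1}E\|\Delta y_t\|^2\le\frac{T-1}{1-\omega}.$$
The van Trees inequality [18] bounds the Bayes risk below by $m^2$ divided by the sum of $\mathcal I(\pi)$ and the average trace of the Fisher information. The risk is therefore at least
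$$\frac m{(T-1)/(1-\omega)+640\,\omega}\ge\frac1{1+644\sqrt\rho}\,\frac m{T-1}.\qquad∎$$

### A.7 Proof of Theorem 3.3

Rescale so that $\sigma=1$, and put $n=d^{K-1}$ and $\mathcal D=\mathcal C-\mathcal C$. Constants depend only on $K$ and $\kappa$. The hypothesis $1\le M\le cn$ lets us assume that $n$ is large.

**Lemma A.2.** *Let $H$ be a linear map from $\mathcal V$ to a Euclidean space. For $0<\eta\le1$, the unit vectors of $H\mathcal D$ have an $\eta$-net of size at most $(C/\eta)^{CM}$.*

*Proof.* There are at most $e^{4M}$ choices of sparse supports. For each choice, the corresponding part of $H\mathcal D$ is the image of a polynomial map of degree at most two in $q\le CM$ variables.

Take $N$ unit vectors in this image, at mutual distance at least $\eta$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $j=\lceil q+2\pi\eta^{-1}\log N\rceil$ linear functionals give the $N$ vectors distinct strict sign patterns.

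Warren's theorem [19] says that $j\ge q$ polynomials of degree at most two in $q$ variables have at most $(8ej/q)^q$ strict sign patterns. With $x=q^{-1}\log N$, this gives $e^x\le8e(2+2\pi x/\eta)$. Hence $x\le C\log(C/\eta)$. A maximal separated set is a net. ∎

By Dudley's inequality, the supremum of $\langle\xi,v\rangle$ over these unit vectors $v$ is at most $C\sqrt M$ with probability at least $1-Ce^{-M}$. This holds for any centered sub-Gaussian vector $\xi$ with variance proxy one.

**Lemma A.3.** *If $M\le cn$, then for every $\mu$, with probability at least $1-Ce^{-c'n}$,*
$$\|\Delta(\mu+\varepsilon_t)\|\ge c_0\|\Delta\|_F\qquad\text{for all }\Delta\in\mathcal D, \tag{9}$$
*where $c_0=1/(4\sqrt\kappa)$.*

*Proof.* With probability at least $1-Ke^{-n/2}$, every matricization of $\varepsilon_t$ has spectral norm at most $3\sqrt n$. By (2), we then have $\|\Delta\varepsilon_t\|\le3\sqrt K\|\Delta\|_F$ for all $\Delta\in\mathcal V$.

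For a fixed unit $\Delta$, the variable $\|\Delta(\mu+\varepsilon_t)\|$ has second moment at least $1/\kappa$. By (2), it is a $\sqrt{K/n}$-Lipschitz function of a standard Gaussian vector. So it exceeds $2c_0$ with probability at least $1-e^{-2c'n}$.

Apply Lemma A.2 to $H\Delta=(\Delta,\Delta\mu)$, with a small constant $\eta$, and take a union bound over the net. Approximation by net points gives
$$\|\Delta(\mu+\varepsilon_t)\|\ge2c_0\|\Delta\|_F-C\eta\|H\Delta\|\qquad\text{for all }\Delta\in\mathcal D.$$
Any $\Delta$ that violates (9) satisfies $\|\Delta\mu\|\le(c_0+3\sqrt K)\|\Delta\|_F$, and hence $\|H\Delta\|\le C\|\Delta\|_F$. For small enough $\eta$, this contradicts the last display. ∎

We take $c\le c'$, so that $e^{-c'n}\le e^{-M}$. By (2), it suffices to bound $\|\tilde A-A\|_F^2$ by $CM$, or by $CM/T$ in the two special cases.

*The general bound.* Choose $\tilde A\in\mathcal C$ so that $\|y_2-\tilde Ay_1\|^2$ is within $1$ of its infimum, and put $\Delta=\tilde A-A$. Then
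$$\|\Delta y_1\|^2\le2\langle\varepsilon_2,\Delta y_1\rangle+1.$$
Condition on $y_1$ and apply the consequence of Lemma A.2 with $H=X(y_1)$. This gives $\|\Delta y_1\|^2\le CM$. Lemma A.3 then gives $\|\Delta\|_F^2\le CM$.

*Averaging.* Call $t\in\{1,\dots,T-1\}$ good if $\|\Delta y_t\|\ge c_0\|\Delta\|_F$ for all $\Delta\in\mathcal D$. In the case $K\ge4$, $d\ge C$, require this for all $\Delta\in\mathcal V$ instead. Lemma A.3 covers that case too: take all $R_k=d$ and $s_k=0$, and note that $Kd^2\le cn$. By Markov's inequality, at least half the periods are good with probability at least $1-Ce^{-M}$.

For a subspace $\mathcal W$ on which this lower bound is imposed, let $\bar A_{\mathcal W}$ be the average, over good periods, of the one-period least squares estimates in $\mathcal W$. Whether $t$ is good is determined by $y_t$. If $A\in\mathcal W$, the error in a good period is conditionally centered Gaussian with covariance at most $c_0^{-2}I$. The sum of these errors is therefore sub-Gaussian with variance proxy $T/c_0^2$.

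*The case $K\ge4$.* Choose $\tilde A\in\mathcal C$ so that $\|\tilde A-\bar A_{\mathcal V}\|_F^2$ is within $1/T$ of its infimum. Then
$$\|\tilde A-A\|_F^2\le2\langle\bar A_{\mathcal V}-A,\tilde A-A\rangle+1/T.$$
The consequence of Lemma A.2, with $H$ the identity, gives $\|\tilde A-A\|_F^2\le CM/T$.

*The case where all $R_k=0$.* Now $\mathcal C$ is a union of at most $e^{2M}$ subspaces $\mathcal W_i$, each of dimension at most $CM$, and $\mathcal W_i+\mathcal W_j\subseteq\mathcal D$. Suppose $A\in\mathcal W_{i_*}$. By a union bound, with probability at least $1-Ce^{-M}$,
$$\max_j\|\bar A_{\mathcal W_{i_*}+\mathcal W_j}-A\|_F\le r:=C\sqrt{M/T}.$$
Choose $i$ to minimize $\max_j\|\bar A_{\mathcal W_i+\mathcal W_j}-\bar A_{\mathcal W_i}\|_F$, and return $\tilde A=\bar A_{\mathcal W_i}$. The index $i_*$ shows that the minimum is at most $2r$. Taking $j=i_*$ then gives $\|\tilde A-A\|_F\le3r$. ∎
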